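# Integral Bounds on the Number of Evaluation Points in One-Dimensional Global Optimization: The Best Ratio Is Doubly Logarithmic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f''\ge -M_0$ on $[a,b]$, and let $n_{ref}$ be the least number of evaluation points whose parabolic bounds, built with a constant $M_1\ge M_0>0$, prove that $\max f\le f^*+\varepsilon$, where $f^*$ is the optimal value. We determine how closely an integral can estimate $n_{ref}$ over this class. The answer depends on the number $\Lambda$ defined by $1/\Lambda=1-M_0/M_1+2\varepsilon/(M_1(b-a)^2)$. If the integrand uses only $x$ and $f(x)$, the best ratio between an upper and a lower bound has order $\ln\Lambda$ as $\Lambda\to\infty$. The main result is that, if it may also use $f'(x)$, the best ratio is $(2+o(1))\log_3\ln\Lambda$, and higher derivatives do not improve this asymptotic value. In particular, for $M_1=M_0$, no integral of this kind determines $n_{ref}$ within a factor independent of $\varepsilon$. The lower bound comes from two smooth functions made of the same pieces in different orders. For $M_1>M_0$ we also find the best constants in the bounds on $n_{ref}$ by $\int(f^*+\varepsilon-f)^{-1/2}$.

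**Keywords:** Global Optimization; Piyavskii's Algorithm; Reference Algorithm; Lower Bounds

## 1. Introduction

We consider the maximization on $[a,b]$, within a tolerance $\varepsilon>0$, of a function of the class

$$\mathcal F=\{f\in C^2([a,b]) : f''\ge -M_0\},\qquad M_0>0.$$

A constant $M_1\ge M_0$ is used to bound $f$ by a parabola between consecutive evaluation points. Let $f^*=\max f$, and let $n_{ref}(f)$ be the least number of points for which these bounds stay below $f^*+\varepsilon$ (see Section 2). No method based on these bounds can stop with fewer evaluations. We study the following problem:

(P) Find lower and upper bounds on $n_{ref}(f)$, given by integrals of $f$ and its derivatives, whose ratio is as small as possible.

The question comes from Lipschitz optimization, where Piyavskii [1], Shubert [2] and Evtushenko [3] introduced covering methods. Danilin [4] compared such a method with a smallest cover. Hansen, Jaumard and Lu [5] bounded the size of that cover on both sides by multiples of $\int dx/(f^*+\varepsilon-f)$, provided the constant used exceeds the true Lipschitz constant. Bachoc, Cesari and Gerchinovitz [6] extended this characterization to several variables up to a logarithm, and showed that it can fail when the constant is exact. Zhao [7] removed the logarithm for an inexact constant and found the best factor in the lower bound.

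Bounds on the second derivative are used by Brent [8] and by Breiman and Cutler [9]. For the class $\mathcal F$, Ellaia, Es-Sadek and Kasbioui [10] study a modified Piyavskii's algorithm, compare it with $n_{ref}$, and in their Proposition 6 estimate $n_{ref}$ by multiples of $\int dx/(f^*+\varepsilon-f)$. For $f(x)=1-x^2$ on $[-1,1]$, $M_0=2$ and $M_1=4$, their lower and upper bounds have orders $1$ and $\varepsilon^{-1/2}$, while $n_{ref}$ has order $\ln(1/\varepsilon)$.

In this paper, we find how far bounds of this kind can be improved when the integrand is free. An *integral estimate of order $p$* is a functional

$$I(f)=\int_a^bF\big(x,f(x),f'(x),\dots,f^{(p)}(x)\big)\,dx,$$

where $F$ is a Borel function, bounded below on bounded sets, which may depend on $a,b,\varepsilon,M_0,M_1$ and $f^*$. We say that $I$ has *ratio* $\gamma$ if

$$n_{ref}(f)-2\le I(f)\le\gamma\,\big(n_{ref}(f)+2\big)\qquad\text{for all } f\in\mathcal F\cap C^\infty. \tag{1}$$

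The additive constants allow for the end points. Let $\gamma_p$ be the infimum of the ratios of order $p$, and put

$$\frac1\Lambda=1-\frac{M_0}{M_1}+\frac{2\varepsilon}{M_1(b-a)^2},\qquad L=\log_3\ln\Lambda .$$

Thus $\Lambda$ is large when $\varepsilon$ is small and $M_1$ is close to $M_0$. For $M_1=M_0$ we have $\Lambda=M_0(b-a)^2/(2\varepsilon)$. Our main result (Theorem 4) is that, for all sufficiently large $\Lambda$,

$$\tfrac15\ln\Lambda\le\gamma_0\le\tfrac35\ln\Lambda,\qquad 2L-2\log_3L-24\le\gamma_p\le 2L+C\quad(p\ge1),$$

where $C$ is an absolute constant. The first derivative therefore reduces the ratio exponentially, and no further derivative changes its leading term.

The works [5–7,10] analyze one given integral of the values of $f$. We know of no earlier lower bound that applies to every integrand, nor of an earlier estimate of ratio $O(L)$. The proofs use none of the results of [10].

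## 2. Upper Bounding Function and Reference Cover

Put

$$\theta=\frac{M_0}{M_1},\qquad h(x)=\frac{2(f^*+\varepsilon-f(x))}{M_1},\qquad r=\sqrt h,\qquad h_0=\frac{2\varepsilon}{M_1}.$$

Then $h\ge h_0$ and $h''\le2\theta\le2$. In particular, **$h(x)-(x-\xi)^2$ is concave for every $\xi$.**

Let $B(y)=[y-r(y),\,y+r(y)]$. A *cover* is a finite set of points $y\in[a,b]$ whose intervals $B(y)$ cover $[a,b]$, and $n_{ref}$ is the least size of a cover. This is the number that the reference algorithm of [10] is designed to attain, up to the convention at the end points. The description by intervals is the analogue of the one used for Lipschitz functions in [3–5].

The upper bounding function of [10] on $[u,v]$ is

$$\Phi(x)=\frac{(v-x)f(u)+(x-u)f(v)}{v-u}+\frac{M_1}{2}(x-u)(v-x).$$

We call $[u,v]$ *certified* if $v-u\le r(u)+r(v)$.

**Proposition 1.** *Let $a\le u<v\le b$.*

*1) We have $\Phi\le f^*+\varepsilon$ on $[u,v]$ if and only if $[u,v]$ is certified.*

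*2) If $[u,v]$ is not certified, every cover has a point in $(u,v)$.*

**Proof.** The function $q=2(f^*+\varepsilon-\Phi)/M_1$ is the monic quadratic that agrees with $h$ at $u$ and $v$.

If $[u,v]$ is certified, choose $\xi\in[u,v]\cap B(u)\cap B(v)$. The affine function $q(x)-(x-\xi)^2$ is nonnegative at $u$ and $v$, so $q\ge0$ on $[u,v]$.

Otherwise choose $\xi$ with $u+r(u)<\xi<v-r(v)$. The same affine function is negative at $u$ and $v$, so $q(\xi)<0$. Moreover, the concave function $h(x)-(x-\xi)^2$ is negative at $u$ and $v$ and positive at $\xi$. It is therefore negative outside $(u,v)$, and $\xi\in B(y)$ forces $y\in(u,v)$. ∎

Thus a smallest cover cuts $[a,b]$ into at most $n_{ref}+1$ intervals, all of whose subintervals are certified.

**Remark 1.** Suppose that $h-\theta x^2$ is concave and piecewise linear on $\mathbb R$. Convolve it with a smooth even probability density of small support and add $\theta x^2$ back. The result is smooth and has second derivative at most $2\theta$. It lies below $h$, is uniformly close to $h$ in our periodic examples, and equals $h$ away from the corners. It is periodic if $h$ is. We call this *rounding the corners*.

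## 3. Bounds Using the Values of the Function

Put $\lambda=\sqrt\theta$ and

$$S(f)=\int_a^b\frac{dx}{r(x)}=\sqrt{\frac{M_1}{2}}\int_a^b\frac{dx}{\sqrt{f^*+\varepsilon-f(x)}} .$$

That $S$ is the relevant integral is to be expected from [5], with $r$ in the role of the Lipschitz function. The next theorem gives the exact constants for $\mathcal F$.

**Theorem 1.** *For $f\in\mathcal F$ we have*

$$\frac{\lambda S}{2\operatorname{artanh}\lambda}-1\le n_{ref}\le\frac{\lambda S}{2\operatorname{arsinh}\lambda}+1, \tag{2}$$

*the left inequality being for $\lambda<1$. For each $\lambda$, neither coefficient of $S$ can be improved uniformly in $a,b,\varepsilon$ and $f$. If $\Lambda\ge1$, we also have*

$$S\le(2+\ln 2\Lambda)(n_{ref}+1). \tag{3}$$

**Proof.** *Lower bound.* Let $[u,v]$ be one of the intervals cut out by a smallest cover, and let $z(x)=(x-u)/(r(u)+r(x))$. Then $0\le z\le1$ on $[u,v]$. Taylor's formula at $x$ gives

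$$(x-u)h'(x)\le h(x)-h(u)+\theta(x-u)^2,$$

and hence

$$z'\ge\frac{1-\theta z^2}{2r}. \tag{4}$$

For $\lambda<1$ it follows that

$$\int_u^v\frac{dx}{r}\le\frac2\lambda\operatorname{artanh}\lambda=2\sum_{j\ge0}\frac{\theta^j}{2j+1}\le2+\ln\frac1{1-\theta}.$$

Summing over the intervals proves the left side of (2).

Now take $\xi\in[u,v]\cap B(u)\cap B(v)$. Concavity gives $r(x)\ge\max\{|x-\xi|,\sqrt{h_0}\}$ on $[u,v]$. If $\Lambda\ge1$, the same integral is therefore at most $2+\ln((b-a)^2/h_0)$. The smaller of $1/(1-\theta)$ and $(b-a)^2/h_0$ is at most $2\Lambda$, which proves (3).

*Upper bound.* We have $h(y+t)+h(y-t)\le2h(y)+2\theta t^2$. If $B(y)\subset[a,b]$, the convexity of $t\mapsto t^{-1/2}$ gives

$$\int_{B(y)}\frac{dx}{r}\ge\int_0^{r(y)}\frac{2\,dt}{\sqrt{h(y)+\theta t^2}}=\frac2\lambda\operatorname{arsinh}\lambda .$$

Build a cover from left to right. If $[a,\xi]$ is covered and $\xi\in B(b)$, add $b$ and stop. Otherwise add a point $y$ with $y-r(y)=\xi$, and stop if $b\in B(y)$. All the intervals except the last lie in $[a,b]$ and have disjoint interiors. This proves the right side of (2).

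*Sharpness.* For $h=1+\theta x^2$, equality holds in (4). Every interval with $\int dx/r\le(2/\lambda)\operatorname{artanh}\lambda$ is then certified, so $n_{ref}\le\lambda S/(2\operatorname{artanh}\lambda)+2$. Here $S\to\infty$ as $[a,b]$ grows.

Next take $h=1+\theta\operatorname{dist}(x,2(1+\delta)\mathbb Z)^2$ with rounded corners. The interval between consecutive minima is not certified. Its contribution to $S$ tends to $(2/\lambda)\operatorname{arsinh}\lambda$ as $\delta$ and the rounding tend to zero. Proposition 1, applied over many periods, shows that the upper coefficient is sharp. ∎

## 4. Bounds Using the First Derivative

Let $E=\{x\in[a,b]:|r'(x)|<1\}$, and put

$$s(x)=\int_a^x\frac{dt}{r(t)},\qquad \sigma=\operatorname{artanh}r'=-\operatorname{artanh}\frac{f'}{\sqrt{2M_1(f^*+\varepsilon-f)}}\quad\text{on }E .$$

We also use

$$c(x)=x-\frac{h'(x)}2,\qquad w(x)=h(x)-\frac{h'(x)^2}{4}.$$

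The function $c$ is nondecreasing, and $E=\{w>0\}$. On $E$ we have $\cosh^2\sigma=h/w$ and $\sinh^2\sigma=(x-c)^2/w$.

**Proposition 2.** *1) If $c(x)\in[a,b]$, then $x\in E$ and $\sinh^2\sigma(x)\le\Lambda$.*

*2) If $c(x)\le a$, then $a\in B(x)$. If $c(x)\ge b$, then $b\in B(x)$.*

*3) The set $E$ is an interval, possibly empty, and $d\sigma/ds\le1$ on $E$.*

**Proof.** Write $c=c(x)$ and $w=w(x)$. For $t\in[a,b]$, Taylor's formula gives

$$h(t)\le w+(t-c)^2-(1-\theta)(t-x)^2 .$$

1) Taking $t=c$ gives $w\ge h_0+(1-\theta)(x-c)^2$. This is positive and at least $(x-c)^2/\Lambda$.

2) If $c\le a$, taking $t=a$ gives

$$h(x)=w+(x-c)^2\ge(x-c)^2-(a-c)^2\ge(x-a)^2 .$$

The other case is symmetric.

3) We have $w'=2(x-c)c'$. The sets $\{c<a\}$, $\{a\le c\le b\}$ and $\{c>b\}$ are consecutive intervals. On them $w$ is respectively nondecreasing, positive and nonincreasing, so $E$ is an interval. Finally, $h''\le2$ reads $rr''\le1-r'^2$, which is $d\sigma/ds\le1$. ∎

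For $d\ge\ln2$, let $\varphi(d)=d/2+\ln(1+d-\ln2)$. The inequality $\ln z\le z/2+\ln2-1$ shows that $d/2\le\varphi(d)<d$. Define the absolute constant

$$\kappa=\sup_{d\ge\ln2}\ \frac{\frac23\log_3\big(2(1+\varphi(d))/d\big)}{(1+\varphi(d))^{-1/2}-(1+d)^{-1/2}} .$$

It is finite: the quotient is continuous, its numerator is $O(d^{-1}\ln d)$ as $d\to\infty$, and its denominator is asymptotic to $(\sqrt2-1)d^{-1/2}$. For $t\ge0$ put

$$U(t)=\log_3(1+t)+\kappa\big(1-(1+t)^{-1/2}\big),\qquad V(t)=U(t)-\tfrac13\log_3(1+t).$$

Both functions are increasing, $U'$ is decreasing, and $0\le V\le U$.

**Proposition 3.** *For $t\ge0$ and $d\ge\ln2$,*

$$U(t+d)-U(t)\ge1+V(\varphi(d))-V(t).$$

**Proof.** The arithmetic-geometric mean inequality gives $1+t+d\ge3(1+t)^{1/3}(d/2)^{2/3}$. Hence

$$\log_3\frac{1+t+d}{1+t}\ge1+\tfrac23\log_3\frac d2-\tfrac23\log_3(1+t).$$

By the definition of $\kappa$,

$$-\kappa(1+t+d)^{-1/2}\ge-\kappa(1+\varphi(d))^{-1/2}+\tfrac23\log_3\frac{2(1+\varphi(d))}{d}.$$

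Add these two inequalities, then add $\kappa(1+t)^{-1/2}$ to both sides. ∎

We can now define the estimate of order one:

$$J(f)=\int_E\psi(|\sigma(x)|)\,\frac{dx}{r(x)},\qquad \psi(t)=\frac1{(1+t)\ln3}+\frac{\kappa/2+12}{(1+t)^{3/2}} .$$

Note that $\psi(t)=U'(t)+12(1+t)^{-3/2}$.

**Theorem 2.** *There is an absolute constant $C$ such that, for $\Lambda\ge3$ and $\Gamma=2L+C$, every $f\in\mathcal F$ satisfies*

$$\frac{J(f)}\Gamma-1\le n_{ref}(f)\le J(f)+\Gamma. \tag{5}$$

**Proof.**

### 4.1. Lower Bound

Let $\Psi(t)=\int_0^t\psi$, so that $\Psi(t)\le\log_3(1+t)+\kappa+24$. A smallest cover cuts the closure of $E$ into at most $n_{ref}+1$ certified intervals. It suffices to show that each of them, say $[u,v]$, contributes at most $\Gamma$ to $J$.

Choose $\xi\in[u,v]\cap B(u)\cap B(v)$ and replace $h(x)$ by $h(\xi\pm r(\xi)x)/h(\xi)$. This preserves the contribution and the inequality $h''\le2\theta$. With a suitable sign, the interval becomes $[-\alpha,\beta]$ with $0\le\alpha\le\beta$. On it, $k(x)=h(x)-x^2$ is concave and nonnegative, and $|r'|\le1$. Also $k(0)=1$ and $|k'(0)|\le2$.

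We have $\beta^2\le(b-a)^2/h_0$ and $0\le k(\beta)\le1+2\beta-(1-\theta)\beta^2$. Thus $\beta^2/\Lambda\le2+2\beta$, and so $\beta\le4\Lambda$.

Put $\mu=\max\{\alpha,1/2\}$. The tangent to $k$ at $0$ is nonnegative at $-\alpha$ and at $\beta$, so $-1/\beta\le k'(0)\le1/\mu$. Therefore

$$k\le2\ \text{ on }[-\alpha,0],\qquad k(x)\le1+x/\mu\ \text{ on }[0,\beta].$$

For $-\alpha/2\le x\le\beta/2$, the tangent at $x$ is nonnegative at both ends, which gives $-xk'(x)\le k(x)$. Since $w=k-xk'-k'^2/4$, we obtain $w\le2k$ and

$$e^{2|\sigma|}\ge\frac hw\ge\frac{x^2}{2k(x)} .$$

Let $t_0=\max\{0,\ln(\mu/2)\}$. We use that $\psi$ is decreasing and that $ds\le dx/|x|$.

- **Case 1.** Let $-\alpha/2\le x\le-2$ or $2\le x\le\min\{\mu,\beta/2\}$. Then $k\le2$ and $|\sigma|\ge\ln(|x|/2)$. Each of these two ranges contributes at most $\Psi(t_0)$.

- **Case 2.** Let $\max\{\mu,8\}\le x\le\beta/2$. Then $k\le2x/\mu$, and $|\sigma|\ge t:=\frac12\ln(\mu x/4)$. We have $t_0\le t\le\ln4\Lambda$ and $dx/x=2\,dt$. This range contributes at most $2\Psi(\ln4\Lambda)-2\Psi(t_0)$.

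- **Case 3.** The remaining points lie in $[-8,8]$, $[-\alpha,-\alpha/2]$ or $[\beta/2,\beta]$. Since $r\ge\max\{|x|,1-|x|\}\ge1/2$, their total $s$-length is at most $32+2\ln2<34$.

The total is at most $2\Psi(\ln4\Lambda)+34\psi(0)\le2L+C$.

### 4.2. Upper Bound

If $c$ takes no value in $[a,b]$, Proposition 2 shows that $B(a)$ or $B(b)$ covers $[a,b]$. Otherwise let $[a',b']=\{x:c(x)\in[a,b]\}$. By Proposition 2, $a\in B(a')$ and $b\in B(b')$. On $[a',b']$ we have $|r'|<1$ and $|\sigma|\le\sigma_0:=\operatorname{arsinh}\sqrt\Lambda$.

Start from $u_0=a'$ and define $u_i\in[a',b']$ by

$$u_i-r(u_i)=u_{i-1}+r(u_{i-1})=:\xi_i$$

as long as this equation has a solution. Let $u_m$ be the last point obtained. The points $u_0,\dots,u_m,b'$ form a cover, so $n_{ref}\le m+2$.

We call $[u_{i-1},u_i]$ a *step*. Since $|r'|<1$, each of $[u_{i-1},\xi_i]$ and $[\xi_i,u_i]$ has $s$-length at least $\ln2$. A step is *rising* if $\sigma>0$ throughout, *falling* if $\sigma<0$ throughout, and *turning* otherwise. Let $m_0$ be the number of turning steps.

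*A point with small $\sigma$ in each step.* On $[\xi_i,u_i]$ let $\tau=s-s(\xi_i)$. The function $x-r(x)$ increases by $r(\xi_i)$ over this interval. Its derivative with respect to $s$ is

$$r(1-\tanh\sigma)\le2r(\xi_i)e^{\tau-2\sigma}.$$

Hence $\int2e^{\tau-2\sigma}d\tau\ge1$. As $\int_0^\infty(1+\tau)^{-2}d\tau=1$, there is a point $x_i\in[\xi_i,u_i]$ at which

$$\sigma\le\frac{\tau+\ln2}2+\ln(1+\tau).$$

For $i\ge2$, the distance $d_i=s(x_i)-s(x_{i-1})$ is at least $\tau+\ln2$. Therefore $\sigma(x_i)\le\varphi(d_i)$.

*Rising and falling steps.* Suppose that steps $i-1$ and $i$ are rising. Between $x_{i-1}$ and $x_i$ we have $0<\sigma\le\sigma(x_{i-1})+s-s(x_{i-1})$. Proposition 3 gives

$$\int_{x_{i-1}}^{x_i}U'(\sigma)\,ds\ge U(\sigma(x_{i-1})+d_i)-U(\sigma(x_{i-1}))\ge1+V(\sigma(x_i))-V(\sigma(x_{i-1})).$$

Consider a maximal run of $j$ rising steps, beginning with step $i$. Summing shows that the integral from $x_i$ to the end of the run is at least $j-1-V(\sigma(x_i))$.

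The run lies in one component of $\{\sigma>0\}\cap[a',b']$, and different runs lie in different components. If this component begins at a zero of $\sigma$, then $d\sigma/ds\le1$ shows that the integral from that zero to $x_i$ is at least $U(\sigma(x_i))\ge V(\sigma(x_i))$. The component then contributes at least $j-1$. Only a component beginning at $a'$ can be an exception, and it contributes at least $j-1-V(\sigma_0)$.

The reflection $x\mapsto-x$ gives the same conclusion for falling runs. A rising step cannot be adjacent to a falling one, so there are at most $m_0+1$ runs. Hence

$$\int_{a'}^{b'}U'(|\sigma|)\,ds\ge m-2m_0-1-2V(\sigma_0). \tag{6}$$

*Turning steps.* Choose a zero of $\sigma$ in the first, third, fifth, … turning step. Two consecutive chosen zeros are separated by a whole step, so their $s$-distance exceeds $1$. Between them, either $|\sigma|\le1$ throughout, or $\sigma$ climbs from $0$ to $1$ or from $-1$ to $0$. Since $d\sigma/ds\le1$, in every case the set $\{|\sigma|\le1\}$ has $s$-length at least $1$ there. Thus

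$$\frac{m_0}2-1\le2^{3/2}\int_{a'}^{b'}(1+|\sigma|)^{-3/2}ds .$$

Together with (6), this gives $m\le J+5+2V(\sigma_0)$. Finally, $2V(\sigma_0)\le\frac43L+O(1)$, so $n_{ref}\le J+\Gamma$ when $C$ is large enough. ∎

## 5. Two Functions Made of the Same Pieces

For a function $f$ on $\mathbb R$, let $f_t$ be the restriction of $x\mapsto f(x+t)$ to $[a,b]$.

**Theorem 3.** *Let $\nu\ge9$ be an integer with $18\nu3^\nu\le\ln\Lambda$. There are $C^\infty$ functions $f$ and $g$ on $\mathbb R$, with a common period smaller than $b-a$, such that:*

*1) $f''\ge-M_0$, $g''\ge-M_0$ and $\max f=\max g=0$;*

*2) one period of $g$ is obtained by cutting one period of $f$ into finitely many pieces and permuting them;*

*3) for all $t$ and $t'$,*

$$n_{ref}(g_{t'})-2\ge(2\nu-16)\big(n_{ref}(f_t)+2\big).$$

**Proof.** We take $\sqrt{2\varepsilon/M_0}$ as the unit of length and write each function as $\varepsilon(1-H)$. Condition 1) becomes $H''\le2$ and $\min H=1$. The radius of $B(y)$ becomes $\sqrt{\theta H(y)}$. The length $D$ of $[a,b]$ satisfies $1/\Lambda=1-\theta+\theta/D^2$. As $\Lambda\ge2$, we obtain

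$$1-\theta\le1/\Lambda,\qquad D\ge\sqrt{\Lambda/2}. \tag{7}$$

Put $T=3^{\nu+1}$ and $N=2\nu T$. The hypothesis says that $\Lambda\ge e^{3N}$, and so

$$\Lambda\ge32N^2\nu^4\,4^{N+T}. \tag{8}$$

The number $\eta>0$ below is taken small enough in terms of $\nu$.

### 5.1. The Pieces

We define a directed graph whose edges are pieces of functions. Its vertices are the *bottoms* $Y$ and the triples $(X,Y,\pm)$, where $X$ and $Y$ are integers with $0\le Y<X<N+T$.

The bottom $Y$ stands for the vertex of the parabola $H=4^Y+x^2$. The triple $(X,Y,\pm)$ stands for the point of this parabola where $H=H_{X,Y}:=4^X+\eta Y$ and $H'$ has the given sign. We call $X$ its *column*, $Y$ its *row*, and $X-Y$ its *height*.

We use increasing solutions of

$$H'=2\sqrt{H-W(H)},$$

with $W$ smooth and nondecreasing. They satisfy $H''=2-2W'(H)\le2$.

- A *row piece* is the arc of the parabola from $(X,Y,+)$ to $(X+1,Y,+)$, or from the bottom $Y$ to $(Y+1,Y,+)$.

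- A *column piece* goes from $(X,Y,+)$ to $(X,Y+1,+)$, where $Y\le X-2$. On $[H_{X,Y},H_{X,Y+1}]$, take $W=4^Y$ near the left end and $W=4^{Y+1}$ near the right end. Since $H-W\ge3$, the piece has length at most $\sqrt\eta$.

- A *cap* goes from $(X,X-1,+)$ to $(X,X-1,-)$. Let $\bar H=4^X+\eta X$. On $[H_{X,X-1},\bar H]$, take $W=4^{X-1}$ near the left end and $W\le2H-\bar H$ throughout, with equality near the right end. The solution reaches $\bar H$ at a point $z$ after a length at most $\sqrt\eta$, and equals $\bar H-(x-z)^2$ just before $z$. Continue it by reflection about $z$.

We add the mirror images of the row and column pieces. They join the corresponding vertices with sign $-$, in the opposite direction.

Near each of its ends, a piece coincides with the parabola attached to that vertex. Hence every closed walk through the bottom $0$ defines a periodic $C^\infty$ function with $H''\le2$ and $\min H=1$.

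### 5.2. The First Function

The *hill* $(Y,X,Y')$ is the following walk. It leaves the bottom $Y$, follows row $Y$ to $(X,Y,+)$, and follows column $X$ to the cap. After the cap it returns along column $X$ to $(X,Y',-)$, and along row $Y'$ to the bottom $Y'$.

Let $\Omega$ be the closed walk formed by the hills $(i,i+T,i+1)$ for $i=0,\dots,N-1$, followed by the hills $(i+1,i+T,i)$ for $i=N-1,\dots,0$. It is its own mirror image. One period of $f$ consists of $\nu$ copies of $\Omega$, that is, of $2N\nu$ hills.

Let $z$ be the top of a hill, and let $x_0$ be the position of one of its two bottoms, of index $Y$. Then

$$|z-x_0|\le\sqrt{H_{X,Y}-4^Y}+T\sqrt\eta .$$

For small $\eta$ this gives $(z-x_0)^2\le H(z)-\frac12$. Since $H(z)\le4^{N+T}$, (7) and (8) imply $(z-x_0)^2\le\theta H(z)$. Thus $B(z)$ covers the whole hill.

By concavity, $\theta H(x)\ge(x-x_0)^2$ also holds between $x_0$ and $z$. So one point suffices even for a hill that is cut by an end of $[a,b]$.

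The period $P$ is at most $4N\nu2^{N+T}$. By (7) and (8), $Q:=\lfloor D/P\rfloor\ge\nu$. We have proved that, for every $t$,

$$n_{ref}(f_t)\le2N\nu\,(Q+2). \tag{9}$$

### 5.3. The Second Function

For $2\le j\le\nu$ put

$$m=3^j-3,\qquad \ell=2m+6,\qquad m'=m+\ell=3^{j+1}-3 .$$

For $2T\le X\le N-1$, the *hook* $(j,X)$ is the walk with sign $+$

$$(X-\ell+1,\,X-m')\ \longrightarrow\ (X,\,X-m')\ \longrightarrow\ (X,\,X-m)\ \longrightarrow\ (X+1,\,X-m).$$

It follows a row, then a column, then one row piece. Its height goes from $m+1$ up to $m'$, down to $m$, and back to $m+1$. Hooks have three properties.

*A hook is not certified.* Let $u$ and $v$ be its ends, and let $\rho=\sqrt H$. Since $\theta\le1$, it suffices to show that $x-\rho(x)$ increases by more than $2\rho(u)$ on $[u,v]$. This function is increasing, because $\rho'^2=1-W/H<1$. On the last row piece, where $W=4^{X-m}$,

$$\frac{d(x-\rho)}{d\rho}=\Big(1-\frac W{\rho^2}\Big)^{-1/2}-1\ge\frac W{2\rho^2}.$$

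The increase is therefore at least

$$\frac{4^{X-m}}2\Big(H_{X,X-m}^{-1/2}-H_{X+1,X-m}^{-1/2}\Big). \tag{10}$$

As $\eta\to0$, this tends to $2^{X-2m-2}$, while $2\rho(u)$ tends to $2^{X-\ell+2}=2^{X-2m-4}$.

*No piece occurs twice among the hooks.* A piece of the hook $(j,X)$ joins heights $y$ and $y+1$ with $m\le y<m'$, and this determines $j$. A column piece lies in column $X$. A row piece lies in row $X-m$ if $y=m$, and in row $X-m'$ otherwise. This determines $X$.

*Every piece of a hook occurs twice in $\Omega$.* All the heights involved are less than $T$, and all the rows lie between $1$ and $N-1$. A row piece in row $Y$ therefore belongs to the hills $(Y,Y+T,Y+1)$ and $(Y,Y-1+T,Y-1)$. A column piece in column $X=i+T$ belongs to the hills $(i,X,i+1)$ and $(i+1,X,i)$.

The mirror images of the hooks have the same three properties.

Now consider the multigraph formed by the edges of $\nu$ copies of $\Omega$. Leave one copy untouched. From the others, take out $2(\nu-1)$ copies of each hook and of each mirrored hook, and replace each such walk by a single edge with the same ends. In-degrees still equal out-degrees. The graph is still connected, because the untouched copy visits every vertex in use. By Euler's theorem it has a closed walk using every edge exactly once.

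Expanding the hooks in this walk defines one period of $g$. Statements 1) and 2) hold by construction. The number of hooks in a period, mirrored ones included, is

$$4(\nu-1)^2(N-2T)=2N\nu\cdot\frac{2(\nu-1)^3}{\nu^2}\ge2N\nu\,(2\nu-6).$$

They occupy intervals with disjoint interiors, and $[a,b]$ contains at least $Q-1$ whole periods. Proposition 1 gives

$$n_{ref}(g_{t'})\ge2N\nu\,(2\nu-6)(Q-1). \tag{11}$$

From (9), (11) and $Q\ge\nu$,

$$\frac{n_{ref}(g_{t'})-2}{n_{ref}(f_t)+2}\ge(2\nu-6)\,\frac{Q-2}{Q+3}\ge2\nu-16 .$$

This proves 3). ∎

**Remark 2.** Each band of heights $[m,3m+6]$ supplies about two hooks per hill, one on each side. Tripling the height is also what the arithmetic-geometric mean inequality detects in Proposition 3. This is why the two bounds have the same leading term.

## 6. Best Ratio of an Integral Estimate

**Theorem 4.** *There are absolute constants $C$ and $\Lambda_0$ such that, whenever $\Lambda\ge\Lambda_0$,*

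$$\tfrac15\ln\Lambda\le\gamma_0\le\tfrac35\ln\Lambda, \tag{12}$$

*and, for every $p\ge1$,*

$$2L-2\log_3L-24\le\gamma_p\le2L+C. \tag{13}$$

**Proof.** *Upper bounds.* The quotient $\lambda/\operatorname{arsinh}\lambda$ is increasing. By (2) and (3), $I=S/(2\operatorname{arsinh}1)$ satisfies (1) with $\gamma=0.57(2+\ln2\Lambda)$. By (5), $I=J+\Gamma$ satisfies (1) with $\gamma=\Gamma$. It is an estimate of order one, since the constant $\Gamma/(b-a)$ can be added to the integrand.

*An averaging inequality.* Let $f$ and $g$ be smooth functions with maximum $0$, second derivative at least $-M_0$, and a common period $P\le b-a$. Suppose that $(f,\dots,f^{(p)})$ and $(g,\dots,g^{(p)})$ have the same distribution over a period. For any estimate $I$ of order $p$, Tonelli's theorem gives

$$\int_0^PI(f_t)\,dt=\int_0^PI(g_t)\,dt .$$

If $I$ has ratio $\gamma$, it follows that

$$\min_t n_{ref}(g_t)-2\le\gamma\Big(\max_t n_{ref}(f_t)+2\Big). \tag{14}$$

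- **Case 1: $p\ge1$.** Let $\nu$ be the largest integer with $18\nu3^\nu\le\ln\Lambda$. The functions of Theorem 3 satisfy the distribution condition for every $p$, so $\gamma_p\ge2\nu-16$. We have $\nu+1\le L$ and $18(\nu+1)3^{\nu+1}>3^L$. Hence $\nu>L-\log_3L-4$, which proves (13).

- **Case 2: $p=0$.** Use the units of Section 5, and put $R=\Lambda^{1/4}$ and $Q=\lfloor D/(4R)\rfloor$. By (7), $Q\to\infty$ as $\Lambda\to\infty$.

  Let $f$ correspond to $H=1+\operatorname{dist}(x,2R\mathbb Z)^2$, with corners rounded so that $H(R)\ge R^2+\frac12$. For large $\Lambda$, (7) gives $\theta H(R)\ge R^2$. As in Section 5.2, one point per hill suffices, and $n_{ref}(f_t)\le2(Q+2)$.

  Let $g(x)=f(x/2)$. Over the common period $4R$, it has the same distribution of values as $f$. We have $S(g_t)\ge4Q\operatorname{arsinh}R\ge Q\ln\Lambda$. Since $g''\ge-M_1/4$, Theorem 1 applies with $\lambda=1/2$ and gives

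  $$n_{ref}(g_t)\ge\frac{Q\ln\Lambda}{2\ln3}-1 .$$

  By (14), $\gamma_0\ge(1-o(1))\ln\Lambda/(4\ln3)$. As $4\ln3<5$, this proves (12). ∎

The caps used in Theorem 3 are nearly corners. They are used to obtain the constant $2$, but they are not the cause of the double logarithm.

**Proposition 4.** *Suppose that (1) is required only for functions with $|f''|\le M_0$. There is an absolute constant $c_0>0$ such that, for all sufficiently large $\Lambda$, every integral estimate of any order has ratio at least $c_0L$.*

**Proof.** Repeat Section 5 with $H_{X,Y}=4^X+4^Y$. On a column piece, $H$ and $W$ now increase by the same amount, so we can take $0\le W'\le2$. For the caps, take $\bar H=4^{X+1}$ and obtain $W$ by smoothing the corner of $\max\{4^{X-1},2H-\bar H\}$, again with $0\le W'\le2$. All caps can be chosen as rescaled copies of one cap. Then $|H''|\le2$.

The two rows of a hill need one point each, by the argument of Section 5.2. Its column pieces and its cap have total length $O(2^X)$, and $H\ge4^X$ on them, so they need $O(1)$ points. Thus (9) and the bound on $P$ change only by absolute factors. The hypothesis $\Lambda\ge e^{3N}$ still gives $Q\ge\nu$ for large $\nu$.

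All heights on a hook are at least $6$. The values of $H$ at its vertices therefore exceed the corresponding powers of $4$ by a factor at most $1+4^{-6}$. The quantity (10) remains larger than $2\rho(u)$, so (11) is unchanged. Inequality (14) now gives a ratio at least a constant multiple of $\nu$, and $\nu\sim L$. ∎

## 7. Numerical Values of the Bounds

Theorems 2–4 describe asymptotic behavior. Their additive constants and the threshold $\Lambda_0$ are large, and we have not optimized them. When $M_1$ is not very close to $M_0$, Theorem 1 is the estimate to use in practice. **Table 1** lists its coefficients.

**Table 1. Coefficients of $S$ in (2).**

| $M_1/M_0$ | Lower bound | Upper bound | Ratio |
|---|---|---|---|
| 10 | 0.483 | 0.508 | 1.05 |
| 4 | 0.455 | 0.520 | 1.14 |
| 2 | 0.401 | 0.537 | 1.34 |
| 1.1 | 0.255 | 0.562 | 2.20 |
| 1.01 | 0.166 | 0.567 | 3.42 |

For the example of the introduction, $f(x)=1-x^2$ on $[-1,1]$ with $M_1=2M_0=4$, we have $S=2\sqrt2\operatorname{arsinh}(\varepsilon^{-1/2})$. At $\varepsilon=10^{-8}$ this is about $28.0$, and (2) gives $11\le n_{ref}\le16$.
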